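\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}[theorem]{Definition}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\wire}{{\sim}}

\title{Two Limits of the Leapfrog Strategy for Pursuit-Evasion\\ in a Polygonal Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider turn based pursuit in a polygon with polygonal obstacles, with equal speeds, full information and capture by colocation. Ames et al.\ showed that two pursuers win in every environment with a leapfrog decomposition, and deduced that they win in every strictly two-sweepable environment. They also stated a capture time of $O(n\cdot h\cdot\diam(P))$ for an environment $P$ with $n$ vertices and $h$ obstacles.

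We give two examples that limit these results. The first is a strictly three-sweepable environment with eleven obstacles in which two pursuers lose, so the sweeping theorem is sharp. Its obstacles are not convex, and its sweep line rotates, as the definition permits. The second is a fixed environment with a leapfrog decomposition whose enlargement by a factor $\lambda$ has optimal two-pursuer capture time $\Theta(\lambda^2)$. Hence the stated time bound is false, and no other strategy for two pursuers achieves it.
\end{abstract}

\section{Introduction}

The \emph{lion and man game} is played in a polygonal environment $P$: a simple polygon from which finitely many open polygonal obstacles have been removed. Distance $d=d_P$ is measured along shortest paths in $P$. The pursuers $p_1,p_2,\dots$ pick their starting points, and then the evader $e$ picks his. In each round every pursuer moves a distance of at most $1$, after which the evader does the same. All positions are visible to all players. The pursuers win if one of them lands on the evader. We write $\lambda P$ for $P$ enlarged by the factor $\lambda$, with the step length still equal to $1$.

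The game descends from Rado's problem about a circular arena \cite{littlewood}. One pursuer wins in a simple polygon \cite{ikk}. Bhadauria et al.\ \cite{bkis} proved that three pursuers always suffice when there are obstacles, and that three are sometimes needed. The basic example is the dodecahedron, used by Aigner and Fromme \cite{af} for cops and robbers and by Berarducci and Intrigila \cite{bi} as a metric graph. Abrahamsen et al.\ \cite{ahrw} describe in detail a polygonal version with eleven obstacles.

Ames et al.\ \cite{ames} gave sufficient conditions for two pursuers to win. A \emph{projection} onto a subregion $Q$ is a map that fixes $Q$ and does not increase distances, where distances in the image are measured within $Q$. A \emph{leapfrog decomposition} is a nested family of subregions $Q_1\subset\dots\subset Q_k=P$ such that
\begin{enumerate}
\item[(L1)] $Q_1$ is simply connected;
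\item[(L2)] there are projections $\pi_i:Q_{i+1}\to Q_i$;
\item[(L3)] $Q_{i+1}\setminus Q_i$ consists of finitely many simply connected regions;
\item[(L4)] $Q_{i+1}$ encloses more obstacles than $Q_i$.
\end{enumerate}
Their Leapfrog Theorem says that two pursuers win in such an environment. Their main geometric application extends a notion of Bose and van Kreveld \cite{bvk}. Call $P$ \emph{strictly $k$-sweepable} if a line can be moved continuously across it, by translation and rotation, so that no point of the outer polygon is swept twice and each position meets the outer polygon in one segment and $P$ in at most $k$ segments. Theorem 6.4 of \cite{ames} states that strictly two-sweepable environments are two-pursuer-win.

In the case $k=3$ the line never crosses more than two obstacles at once, so one might hope that two pursuers still suffice. Our first result shows that they do not.

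\begin{theorem}\label{thm:sweep}
There is a strictly three-sweepable environment $P$ with eleven obstacles such that, for every $\lambda>40$, the evader wins against two pursuers in $\lambda P$. He can stay at distance at least $\lambda/40$ from both pursuers after each of his moves.
\end{theorem}

Thus $k=2$ is the largest value for which all strictly $k$-sweepable environments are two-pursuer-win, and at $k=3$ the general bound of three pursuers is already attained. The example has no more obstacles than the unrestricted one in \cite{ahrw}.

Our second result concerns time. In \cite{ames} the leapfrog strategy is said to finish in $O(n\cdot h\cdot\diam(P))$ rounds, where $P$ has $n$ vertices and $h$ obstacles. The derivation quotes a bound for lion's strategy that is linear in the diameter, whereas the bounds in \cite{ikk,bc} are quadratic. This leaves open whether two pursuers could achieve linear time by cooperating more closely. They cannot.

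\begin{theorem}\label{thm:time}
There is an environment $P$ with nineteen obstacles and a leapfrog decomposition such that the following holds for all $\lambda\ge100$. Two pursuers can capture the evader in $\lambda P$ in $O(\lambda^2)$ rounds, but the evader can survive $\lfloor\lambda^2/100\rfloor$ rounds against every strategy for two pursuers.
\end{theorem}

Since $n$ and $h$ do not depend on $\lambda$, no bound of the form $f(n,h)\cdot\diam(P)$ holds for leapfrog environments. The Leapfrog Theorem itself is unaffected. The lower bound relies on capture by colocation.

Theorem \ref{thm:sweep} rests on the observation that a straight corridor along the sweep line counts as one segment, however many junctions lie on it. We draw most of a weighted dodecahedron in this way. The difficulty is that the evader must then lose no ground at all at the junctions, since a pursuer behind him would accumulate the losses. This issue also arises in \cite{ahrw}, from which we take the ideas of deciding before a junction and of adjusting lengths by zigzags. Here, however, most junctions must leave room for the sweep line, so the evader can choose his direction only at some of them, and he needs a new strategy on the graph. Theorem \ref{thm:time} uses Besicovitch's perpendicular step \cite{littlewood} against one pursuer, combined with a way to start afresh whenever the second pursuer arrives.

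Section \ref{sec:graph} finds escape routes in the weighted dodecahedron, and Section \ref{sec:model} transfers them to polygons. We prove Theorem \ref{thm:sweep} in Section \ref{sec:sweep} and Theorem \ref{thm:time} in Section \ref{sec:time}. Section \ref{sec:conc} lists some open questions.

\section{Routes in a weighted dodecahedron}\label{sec:graph}

Arrange the vertices of the dodecahedron in five \emph{columns} $\{a_j,b_j,c_j,f_j\}$, with indices modulo $5$. The edges are
\[
a_jb_j,\quad b_jc_j,\quad c_jf_j\qquad\text{and}\qquad a_ja_{j+1},\quad c_jb_{j+1},\quad f_jf_{j+1}.
\]
The edges $a_ja_{j+1}$ have \emph{base length} $3/2$, and all others have base length $1$. Fix $L\ge0$. The six edges joining column $3$ to column $4$ and column $5$ to column $1$ are \emph{long}: their length is their base length plus $L$. Every other edge has its base length. Call the resulting metric graph $G$. Interior points of edges are points of $G$.

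The long edges separate columns $1,2,3$ from columns $4,5$. Therefore:
\begin{quote}
$(*)$ If a path has at most one long edge, then every path between the same two columns has at least as many long edges.
\end{quote}

For $x\in\{a_j,b_j,f_j\}$ and a neighbor $u$ of $x$, we define a set $\mathcal R(u,x)$ of \emph{routes}. The evader will use them when he is at $x$ and a pursuer approaches from $u$.
\[
\begin{array}{c|c|l}
x&u&\mathcal R(u,x)\\\hline
a_j&\text{any}&\text{the two edges at $a_j$ other than $ua_j$}\\
f_j&c_j&f_jf_{j-1},\quad f_jf_{j+1}\\
f_j&f_{j-1}&f_jf_{j+1},\quad f_jc_jb_j\\
f_j&f_{j+1}&f_jf_{j-1},\quad f_jc_jb_{j+1}\\
b_j&a_j&b_jc_jb_{j+1},\quad b_jc_{j-1}b_{j-1}\\
b_j&c_{j-1}&b_ja_ja_{j-1},\quad b_jc_jb_{j+1},\quad b_jc_jf_jf_{j+1}\\
b_j&c_j&b_ja_ja_{j+1},\quad b_jc_{j-1}b_{j-1},\quad b_jc_{j-1}f_{j-1}f_{j-2}
\end{array}
\]
No route ends at a vertex $c_j$, and none ends by passing from $b_j$ to $a_j$ or from $c_j$ to $f_j$. These are the arrivals after which our environment will not give the evader a free choice.

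Call a simple path \emph{firm} if every other simple path with the same ends is longer by at least $1/2$.

\begin{lemma}\label{lem:firm}
Every route is firm. When $\mathcal R(u,x)$ has two routes, their union is firm.
\end{lemma}

\begin{proof}
The unions in question are
\[
a_{j-1}a_ja_{j+1},\quad a_{j\pm1}a_jb_j,\quad f_{j-1}f_jf_{j+1},\quad b_jc_jf_jf_{j+1},\quad b_{j+1}c_jf_jf_{j-1},\quad b_{j-1}c_{j-1}b_jc_jb_{j+1}.
\]
Each has at most one long edge, so by $(*)$ we may compare base lengths. These are $3,\frac52,2,3,3,4$. The only competitor of the first path with at most three edges has base length $9/2$. Competitors of the next two have at least three edges, and competitors of the fourth and fifth have at least four. The only competitor of the last with at most four edges is $b_{j-1}a_{j-1}a_ja_{j+1}b_{j+1}$, of base length $5$.

Every route is a subpath of one of these paths. A subpath of a firm path is firm, since a competitor of the subpath could be spliced into the whole path.
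\end{proof}

\begin{lemma}\label{lem:track}
Let $\Pi$ be a route from $x$ to $y$ of length $\ell$, and let $z\in G$.
\begin{enumerate}
\item[(a)] If $z$ lies on an edge at $x$ not used by $\Pi$ and $d(z,x)\le1/4$, then $d(z,y)=\ell+d(z,x)$.
\item[(b)] If $d(x,z)\le s+\delta$ and $d(z,y)\le\ell-s+\delta$, where $0\le s\le\ell$ and $\delta<1/4$, then $z$ is within $\delta$ of the point at distance $s$ along $\Pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), a simple path from $z$ to $y$ that avoids $x$ extends to a competitor of $\Pi$. Its length is therefore at least $\ell+\frac12-d(z,x)\ge\ell+d(z,x)$.

For (b), choose shortest paths from $z$ to $x$ and $y$ whose union is a tree. The tree path from $x$ to $y$ is shorter than $\ell+\frac12$, so it is $\Pi$. If $z$ is attached to $\Pi$ at position $s'$ by a branch of length $r$, the two hypotheses give $r+|s-s'|\le\delta$.
\end{proof}

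The next lemma says that one pursuer cannot block all the routes in a set.

\begin{lemma}[Escape Lemma]\label{lem:escape}
For every $z\in G$, each set $\mathcal R(u,x)$ contains a route whose end $y$ satisfies
\[
d(z,y)\ge d(x,y)+\min\{d(z,x),1/4\}.
\]
\end{lemma}

\begin{proof}
Suppose not. Let the routes have ends $y_i$ and lengths $r_i$, in the order of the table. Choose shortest paths from $z$ to the $y_i$ whose union is a tree. This tree avoids $x$, and
\begin{equation}\label{eq:tree}
\text{the tree path from $y_i$ to $y_k$ is shorter than } r_i+r_k+\tfrac12 .
\end{equation}
When there are two routes, this contradicts Lemma \ref{lem:firm}.

Now let $x=b_j$ and $u=c_{j-1}$, so that $y_1=a_{j-1}$, $y_2=b_{j+1}$ and $y_3=f_{j+1}$. The union of the first two routes has base length $9/2$ and at most one long edge. By \eqref{eq:tree} and $(*)$, the tree path from $y_1$ to $y_2$ has base length less than $5$. It cannot reach $b_{j+1}$ through $c_j$ or $c_{j+1}$: it would come from $f_j$, $f_{j+1}$ or $b_{j+2}$, each of which is at least three edges from $a_{j-1}$. It cannot pass from $a_{j+2}$ to $a_{j+1}$ either, since that costs at least $11/2$ in total. So it is $a_{j-1}a_ja_{j+1}b_{j+1}$.

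It follows that $a_j$ lies on the tree path from $y_3$ to $y_i$ for some $i\in\{1,2\}$. The part from $a_j$ to $y_i$ has length at least $r_i-1$. The part from $a_j$ to $y_3$ has at least four edges, and its first edge has base length $3/2$ because it avoids $b_j$. By $(*)$ its length is at least $r_3+3/2$. This contradicts \eqref{eq:tree}.

The case $u=c_j$ is the mirror image. There too, the third route and the union of the first two routes each contain at most one long edge.
\end{proof}

\section{Evasion in a thickened graph}\label{sec:model}

We use one standard fact: a locally shortest path in a polygonal environment is the unique shortest path in its homotopy class \cite{hs}.

\begin{mydef}
An environment $P$ is a \emph{$w$-model} of $G$ if there are a map $\pi:P\to G$ and a family of locally shortest paths in $P$, called \emph{links}, with the following properties.
\begin{enumerate}
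\item[(M1)] $|d_P(z,z')-d_G(\pi(z),\pi(z'))|\le w$ for all $z,z'\in P$.
\item[(M2)] Every loop in $P$ of length at most $1$ is contractible.
\item[(M3)] Each link is assigned to a route, and each route has a link. The length of a link is within $w$ of that of its route, and $\pi$ maps its ends to within $w$ of the corresponding ends of the route.
\item[(M4)] Take a link whose route ends by passing from $u$ to $x$. Every route in $\mathcal R(u,x)$ has a link that starts where this link ends, such that the concatenation is locally shortest.
\end{enumerate}
\end{mydef}

\begin{lemma}[Evasion Lemma]\label{lem:evade}
There is a constant $w_0>0$, independent of $L$, with the following property. If $P$ is a $w_0$-model of $G$ and $\lambda>40$, then the evader can stay at distance at least $\lambda/40$ from two pursuers in $\lambda P$ after each of his moves.
\end{lemma}

\begin{proof}
We give a strategy in continuous time that keeps distance $1/40$ in $P$, when all speeds are at most $1$. This suffices. In the turn based game, the evader regards the pursuers' latest moves as paths over one unit of time and responds accordingly. He ends each round farther than $\lambda/40>1$ from both, so he is not caught in the next.

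Let $P$ be a $w$-model and put $m=1/20$. Throughout, $O(w)$ hides absolute constants, and $w$ is small. A pursuer is \emph{close} if he is within distance $m$ of the evader.

The evader starts at the beginning of a link, near one of $a_1,a_2,a_3$, with no pursuer close. He stands still until a pursuer becomes close, and then begins a \emph{run}. A run is a sequence of \emph{legs}. It ends when no pursuer is close at the end of a leg, and the evader then stands still again.

At the start of a leg, $\pi(e)$ is within $w$ of a vertex $x$, and some pursuer, say $p_1$, is close. Let $ux$ be the edge containing $\pi(p_1)$. The evader takes the route in $\mathcal R(u,x)$ that the Escape Lemma provides for $z=\pi(p_2)$. On the first leg of a run, he walks a distance $O(w)$ to a link of this route and follows it at full speed. On later legs he follows the link given by (M4). We prove by induction that at the end of each leg:
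\begin{enumerate}
\item[(i)] every close pursuer is mapped by $\pi$ to the last edge of the route;
\item[(ii)] both pursuers are at distance at least $3m/4$ from the evader.
\end{enumerate}
Property (i) is what allows the use of (M4).

Consider a leg whose route goes from $x$ to $y$ and has length $\ell$. The leg takes time $\ell+O(w)$. Let $p$ be either pursuer. At the start of the leg, put $z_0=\pi(p)$ and $\delta=d(p,e)\ge3m/4$. By Lemma \ref{lem:track}(a) for $p_1$, and by the choice of route for $p_2$,
\begin{equation}\label{eq:lead}
d_G(z_0,y)\ge\ell+\min\{\delta,1/4\}-O(w).
\end{equation}
Comparing the distances of $p$ and $e$ from the end of the link, we find that throughout the leg
\begin{equation}\label{eq:gap}
d(p,e)\ge\min\{\delta,1/4\}-O(w)\ge m/2.
\end{equation}

Suppose that $p$ is close at the end of the leg, and put $z_1=\pi(p)$ at that time. Then $\delta\le m+O(w)$ by \eqref{eq:gap}. Applying Lemma \ref{lem:track}(b) to $\pi(p)$ and to $\pi(e)$ shows that $d(p,e)\le2m$ throughout the leg.

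We have $d_G(z_0,z_1)\le\ell+O(w)$, so by \eqref{eq:lead} a shortest path from $z_0$ to $z_1$ avoids $y$. Join $x$ to $z_0$, $z_0$ to $z_1$, and $z_1$ to $y$ by shortest paths. This walk is shorter than $\ell+\frac12$, so by firmness it contains the route. It reaches $y$ only at its end, along the edge containing $z_1$. This proves (i).

For (ii), we must show that the errors do not accumulate. Let $t_1$ be the present time. Let $t_0$ be the earliest end of a leg in this run such that $p$ is close at the end of that leg and of every later leg so far. Write $h_i$ for $d(p,e)$ at time $t_i$. The leg ending at $t_0$ began with $d(p,e)\ge m$, so $h_0\ge m-O(w)$ by \eqref{eq:gap}. By (i) and Lemma \ref{lem:track}(b), the point $p(t_i)$ is within $O(w)$ of $e(t_i-h_i)$.

By (M4), the evader's path from time $t_0-h_0$ to time $t_1$ is locally shortest. Compare it with the path that goes from $e(t_0-h_0)$ to $p(t_0)$, follows the pursuer to $p(t_1)$, goes to $e(t_1-h_1)$, and follows the evader to $e(t_1)$. Since $d(p,e)\le2m$ during $[t_0,t_1]$, we can join the two paths by a ladder of loops of length at most $1$. By (M2) they are homotopic. Hence
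\[
t_1-t_0+h_0\le t_1-t_0+h_1+O(w).
\]
So $h_1\ge m-O(w)$, with a constant that does not depend on the number of legs. This proves (ii). Each leg takes time at least $1/2$, so the strategy is defined for all time, and \eqref{eq:gap} completes the proof.
\end{proof}

\section{A strictly three-sweepable environment}\label{sec:sweep}

We now build a strictly three-sweepable $w_0$-model of $G$, which proves Theorem \ref{thm:sweep}. There are four parameters, chosen in this order: a small $\rho<w_0/3$, a large $H$, a small $\theta$ and a small $\omega$. We take $L=2H+6$.

\subsection{Halls and wires}

We first draw a degenerate environment $P^*$, made of two simple polygons (\emph{halls}) and twelve polygonal arcs (\emph{wires}). The upper hall carries columns $1,2,3$ and the lower hall carries columns $4,5$. We describe each hall in its own coordinates; see Figure \ref{fig:hall}. Let $g$ and $k$ be its first and last columns, put $x_j=4(j-g)$, and define
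\begin{gather*}
A_j^\pm=(x_j\pm1,\,3),\qquad R_j^\pm=(x_j\pm(\rho^2+\rho^4),\,2+\rho),\qquad S_j^\pm=(x_j\pm2\rho^2,\,2-\rho),\\
T_j^\pm=(x_j\pm\rho^2,\,2),\qquad F_j^\pm=(x_j\pm\rho^2/2,\,0),\qquad C_j=(x_j+2,\,1),\\
D_g=(x_g-\rho^2-\rho^4/2,\,0),\qquad E_k=(x_k+\rho^2+\rho^4/2,\,0).
\end{gather*}
The hall is bounded by the two chains
\begin{align*}
&D_g\,R_g^-A_g^-A_g^+R_g^+S_g^+C_g\,S_{g+1}^-R_{g+1}^-A_{g+1}^-\cdots A_k^+R_k^+S_k^+C_k\,E_k,\\
&D_g\,F_g^-T_g^-T_g^+F_g^+\,F_{g+1}^-T_{g+1}^-\cdots T_k^+F_k^+\,E_k .
\end{align*}
The point $S_g^-$ is not used.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.1,every node/.style={font=\scriptsize}]
\draw[fill=gray!25] (-.6,0)--(-.7,2.25)--(-1.6,3)--(1.6,3)--(.7,2.25)--(1,1.75)--(3,1)--(5,1.75)--(5.3,2.25)--(4.4,3)--(7.6,3)--(6.7,2.25)--(7,1.75)--(9,1)--(6.6,0)--(6.25,0)--(6.5,2)--(5.5,2)--(5.75,0)--(.25,0)--(.5,2)--(-.5,2)--(-.25,0)--cycle;
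\draw[thick,dotted] (1.6,3)--(4.4,3) (5.75,0)--(6.25,0) (-1.6,3)--(-2.6,3)--(-2.6,-.9) (7.6,3)--(10,3)--(10,-.9);
\draw[thick,dotted] (-.25,0)--(-.1,0)--(-.1,-.9) (.25,0)--(.1,0)--(.1,-.9) (9,1)--(9,-.9) (6.6,0)--(6.55,-.25)--(6.55,-.9);
\node[above] at (-2.6,3) {$Z_g$}; \node[above] at (10,3) {$Z_k$};
\node[above] at (-1.6,3) {$A_g^-$}; \node[above] at (1.6,3) {$A_g^+$};
\node[right] at (.8,2.25) {$R_g^+$}; \node[right] at (1.05,1.85) {$S_g^+$};
\node[above] at (.3,2) {$T_g^+$}; \node[above] at (-.3,2) {$T_g^-$};
\node[above] at (3,1) {$C_g$}; \node[right] at (9,1) {$C_k$};
\node[left] at (-.6,0) {$D_g$}; \node[below right] at (.2,0) {$F_g^+$};
\node[below left] at (5.8,0) {$F_k^-$}; \node[below right] at (6.6,0) {$E_k$};
\node at (3,2.3) {$U_g$}; \node at (8.5,2.3) {$U_k$};
\node at (0,1.2) {$I_g$}; \node at (6,1.2) {$I_k$}; \node at (3,-.55) {$O$};
\end{tikzpicture}
\caption{A hall with two columns, in its own coordinates and not to scale. Wires are dotted, and their horizontal parts stand for zigzags.}
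\label{fig:hall}
\end{figure}

The \emph{variation} of a path is the total vertical distance that it travels. A \emph{zigzag} between two points of equal height is an $x$-monotone row of triangular teeth, of height at most $\rho$, standing on the segment between them. It can have any prescribed positive variation. Put
\[
Z_g=(x_g-3,3),\quad Z_k=(x_k+3,3),\quad J_g^\pm=(x_g\pm\rho^2/4,\,0),\quad E_k'=(x_k+\rho^2+\rho^4/4,\,-\rho).
\]
Attach to the hall the segment $E_kE_k'$ and the following zigzags.
\[
\begin{array}{c|c|c|c|c|c}
\text{ends}&A_j^+,A_{j+1}^-\ (j<k)&F_j^-,F_j^+\ (j>g)&A_g^-,Z_g\text{ and }A_k^+,Z_k&F_g^-,J_g^-&F_g^+,J_g^+\\\hline
\text{variation}&3/2&1&3/4\text{ each}&4&7
\end{array}
\]
Place the upper hall and its attachments by $(x,y)\mapsto(x,H+y)$, and the lower hall and its attachments by $(x,y)\mapsto(6-x,-H-y)$. Finally, for $k=3$ and $k=5$, draw the segments
\[
Z_kZ_{k+1},\qquad C_kJ_{k+1}^-,\qquad E_k'J_{k+1}^+ .
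\]
For large $H$ these six segments are nearly vertical. Their upper ends are in the same left-to-right order as their lower ends, and they cross neither each other nor the rest of the drawing. This completes $P^*$.

Collapse each connected component of each horizontal cross section of $P^*$ to a point, and measure length by variation. The result is exactly $G$. Indeed, $a_j,b_j,c_j,f_j$ appear at heights $3,2,1,0$ of their hall, and the three long edges at either end have lengths
\[
\tfrac34+(2H+6)+\tfrac34=L+\tfrac32,\qquad (2H+1)+4+2=L+1,\qquad 2H+7=L+1.
\]
Let $\pi:P^*\to G$ be the collapsing map. The eleven bounded faces of $P^*$ correspond to the pentagons
\[
U_j=a_ja_{j+1}b_{j+1}c_jb_j,\qquad I_j=b_jc_jf_jf_{j-1}c_{j-1},\qquad O=f_1f_2f_3f_4f_5 .
\]

To obtain $P$, first squeeze the plane by $(x,y)\mapsto(\theta x,y)$. Then move every side of every face, including the unbounded face, a distance $\omega$ into that face. The wires become thin corridors, and the bounded faces become eleven obstacles with disjoint closures. Extend $\pi$ to $P$ by first moving each point to a nearest point of the squeezed drawing.

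\begin{lemma}\label{lem:metric}
For small $\theta$, and then small $\omega$, the environment $P$ satisfies (M1) and (M2) with $w=w_0$.
\end{lemma}

\begin{proof}
A path in the squeezed drawing is at least as long as its variation, which is at least the distance in $G$ between the images of its ends. Conversely, a shortest path in $G$ lifts to a path between any chosen preimages of its ends, with the same variation and with horizontal travel tending uniformly to $0$ with $\theta$. As $\omega\to0$, distances in $P$ converge uniformly to those in the squeezed drawing. This gives (M1). Every obstacle has height greater than $1$, so a loop of length at most $1$ surrounds none of them. This gives (M2).
\end{proof}

\subsection{The sweep}

\begin{lemma}\label{lem:sweep}
For large $H$, every $\theta$, and small $\omega$, the environment $P$ is strictly three-sweepable.
\end{lemma}

\begin{proof}
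The squeeze is affine, so we may work with $P^*$ itself. Call a vertex \emph{upper} or \emph{lower} according to the hall with which it was placed. Order the vertices of each kind from left to right in the plane; note that the lower hall has been turned upside down. Merge the two orders in eight phases:
\[
\begin{array}{ll@{\qquad}ll}
1.&\text{upper vertices through }J_1^-&2.&\text{lower vertices through }E_5'\\
3.&\text{upper vertices through }T_1^+&4.&\text{lower vertices through }R_4^+\\
5.&\text{upper vertices through }T_3^+&6.&\text{lower vertices through }J_4^+\\
7.&\text{the remaining upper vertices}&8.&\text{the remaining lower vertices.}
\end{array}
\]
Choose increasing homeomorphisms $u,v$ of $\mathbb R$, with $u-v$ bounded, so that the numbers $u^{-1}(x)$ for upper vertices and $v^{-1}(x)$ for lower vertices occur in this order. Here $x$ is the horizontal coordinate of the vertex, which does not depend on $H$.

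At time $t$, let the sweep line pass through $(u(t),H+4)$ and $(v(t),-H-4)$. Every point of the strip $|y|\le H+4$, which contains the drawing, is swept exactly once. As $H\to\infty$, the time at which a vertex is swept tends to $u^{-1}(x)$ or $v^{-1}(x)$. So for large $H$, all the strict comparisons in the merged order hold for the sweep times.

The boundary of every face consists of two chains that are strictly increasing in this order. For the six faces lying within one hall, this follows from the $x$-coordinates. For the others, the chains are as follows, where $\wire$ denotes a zigzag.
\[
\begin{array}{c|l|l}
U_5&Z_1Z_5\wire A_5^+R_5^+&Z_1\wire A_1^-R_1^-D_1F_1^-\wire J_1^-C_5S_5^+R_5^+\\
I_1&T_1^-T_1^+&T_1^-F_1^-\wire J_1^-C_5E_5E_5'J_1^+\wire F_1^+T_1^+\\
O&E_5E_5'J_1^+\wire F_1^+\cdots F_3^+E_3&E_5F_5^+\cdots F_4^+\wire J_4^+E_3'E_3\\
I_4&T_4^+T_4^-&T_4^+F_4^+\wire J_4^+E_3'E_3C_3J_4^-\wire F_4^-T_4^-\\
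U_3&R_3^+A_3^+\wire Z_3Z_4&R_3^+S_3^+C_3J_4^-\wire F_4^-D_4R_4^-A_4^-\wire Z_4\\
\text{unbounded}&Z_1\cdots Z_3Z_4&Z_1Z_5\cdots Z_4
\end{array}
\]
The sweep time is strictly monotone along any segment whose ends are swept at different times. Hence each position of the line meets each bounded face, and the outer polygon, in at most one interval.

Now divide the bounded faces into two lists:
\[
U_5,\ O,\ U_3\qquad\text{and}\qquad I_1,\ I_5,\ U_4,\ U_1,\ I_2,\ U_2,\ I_3,\ I_4 .
\]
In each list, the last vertex of each face is swept strictly before the first vertex of the next. For the first list, $R_5^+$ precedes $E_5$ and $E_3$ precedes $R_3^+$. For the second, $I_1$ ends in phase 3, the faces $I_5,U_4$ are swept in turn in phase 4, the faces $U_1,I_2,U_2,I_3$ are swept in turn in phase 5, and $I_4$ begins in phase 6. So the line meets at most two bounded faces at a time.

We have used finitely many strict inequalities between sweep times of vertices. They persist when the faces are shrunk by a small $\omega$.
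\end{proof}

\subsection{The links}

It remains to verify (M3) and (M4). Links will begin and end at points called \emph{posts}. The posts for an arrival at $b_j$ are $R_j^\pm$, $S_j^\pm$ and $T_j^\pm$. The post for an arrival at $a_j$ or $f_j$ along a wire is the last bend of that wire. In particular, $E_k'$ is a post. Every post is mapped by $\pi$ to within $\rho$ of its vertex.

The table lists paths in $P^*$ that start from posts on the $+$ side of a column. We also use their mirror images, which start on the $-$ side. Here $\wire$ denotes travel along a wire. An initial $\wire$ starts at a post, and a final $\wire$ stops at one.
\[
\begin{array}{l|l|l}
\text{post}&\text{route}&\text{path}\\\hline
\text{on the wire ending at }A_j^+&a_ja_{j-1}&\wire A_j^+A_j^-\wire\\
&a_jb_j&\wire A_j^+R_j^+\\\hline
\text{on the wire ending at }F_j^+&f_jf_{j+1}&\wire F_j^+F_{j+1}^-\wire\\
&f_jc_jb_j&\wire F_j^+T_j^+\\\hline
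R_j^+,\text{ reached from }A_j^+&b_jc_jb_{j+1}&R_j^+S_j^+C_jS_{j+1}^-\\
&b_jc_{j-1}b_{j-1}&R_j^+T_j^-S_j^-C_{j-1}S_{j-1}^+\\\hline
T_j^+,\text{ reached from }F_j^+&b_ja_ja_{j+1}&T_j^+R_j^+A_j^+\wire\\
&b_jc_{j-1}b_{j-1}&T_j^+T_j^-S_j^-C_{j-1}S_{j-1}^+\\
&b_jc_{j-1}f_{j-1}f_{j-2}&T_j^+T_j^-S_j^-F_{j-1}^+\wire\\\hline
S_j^+,\text{ reached from }C_j&b_ja_ja_{j+1}&S_j^+R_j^+A_j^+\wire\\
&b_jc_{j-1}b_{j-1}&S_j^+T_j^+T_j^-S_j^-C_{j-1}S_{j-1}^+\\
&b_jc_{j-1}f_{j-1}f_{j-2}&S_j^+T_j^+T_j^-S_j^-F_{j-1}^+\wire
\end{array}
\]
Between the last column $k$ of one hall and the first column $g=k+1$ of the other, make the substitutions
\[
\begin{array}{ll}
C_kS_g^-\ \to\ C_k\wire F_g^-T_g^-,&T_g^-S_g^-C_k\ \to\ T_g^-F_g^-\wire C_k,\\
R_g^-S_g^-C_k\ \to\ R_g^-T_g^-F_g^-\wire C_k,&T_g^-S_g^-F_k^+\ \to\ T_g^-F_g^-\wire C_kF_k^+,\\
T_k^+S_k^+F_g^-\ \to\ T_k^+E_k,&F_k^+F_g^-\ \to\ F_k^+E_k\quad\text{(in either direction)},
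\end{array}
\]
and use $\wire E_kC_k\wire F_g^-T_g^-$ for the route $f_kc_kb_g$.

Every route now has a path, whose variation is within $2\rho$ of the length of the route. Every path ends at a post, reached as stated in the first column or its mirror image. The paths leaving that post cover the corresponding set $\mathcal R(u,x)$.

\begin{lemma}\label{lem:links}
For small $\rho$, each listed path is locally shortest in $P^*$. So is the concatenation of any two at a common post, and it makes a nonzero turn there.
\end{lemma}

\begin{proof}
The segments used lie in the halls. The only one that needs a calculation is $S_j^+F_{j+1}^-$ (and its mirror image), which passes below $C_j$ at height $1-\rho/2+O(\rho^2)$.

A path is locally shortest at a bend of a wire and at a point where it leaves a wire. At the remaining corners, which are reflex vertices of the halls, we need the path to turn toward the adjacent face. This is clear where it follows the boundary of that face, uses the horizontal side $T^-T^+$, or reverses its horizontal direction at $R_g^+T_g^-F_g^-$. For the other turns, we compute $|\Delta x/\Delta y|$ to leading order in $\rho$:
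\[
\begin{array}{c|c|c|c|c|c}
A^+R^+&S^+C\text{ and }S_j^+F_{j+1}^-&R^+T^-&S^+T^+&F^+T^+&R^+T^+\\\hline
1&2&2\rho&\rho&\rho^2/4&\rho^3
\end{array}
\]
Up to reversal and reflection, the turns and the inequalities that they require are
\[
\begin{array}{l@{\qquad}l}
A^+R^+T^-:\ 2\rho<1,&A^+R^+T^+:\ \rho^3<1,\\
T^+S^+C\text{ and }T_j^+S_j^+F_{j+1}^-:\ \rho<2,&R^+T^-S^-:\ \rho<2\rho,\\
F^+T^+R^+:\ \rho^3<\rho^2/4.
\end{array}
\]
All of these hold strictly.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sweep}]
Turning toward a face is preserved by the squeeze, so Lemma \ref{lem:links} holds after squeezing. In $P$, replace each post by the corresponding reflex vertex; at a bend of a wire this is the vertex on the inside of the bend. Let each link be the shortest path between its posts in the homotopy class of the listed path.

As $\omega\to0$, each link converges to its listed path, which is the unique shortest path of its class in the squeezed drawing. A link turns only at reflex vertices, and no other reflex vertex of $P$ approaches a post. So the directions of its first and last segments converge as well. The turns at the posts are strict, and hence (M4) holds for small $\omega$. Property (M3) holds because $\rho<w_0/3$ and the length of each listed path tends to its variation as $\theta\to0$.

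By Lemmas \ref{lem:metric} and \ref{lem:sweep}, $P$ is a strictly three-sweepable $w_0$-model of $G$. The Evasion Lemma finishes the proof.
\end{proof}

\section{Capture time in a leapfrog environment}\label{sec:time}

We turn to Theorem \ref{thm:time}. This section is independent of the previous three.

\subsection{The environment}

Draw the icosahedron in the plane. Number its vertices $v_0,\dots,v_{11}$ in a canonical ordering \cite{fpp}: the first two are adjacent, and each later vertex lies in the outer face of the graph induced by the earlier ones and has at least two neighbors among them.

Replace each vertex by a \emph{room}, a regular pentagon of inradius $1$. Replace each edge by a polygonal arc that joins midpoints of sides of the two rooms. At both ends, the arc leaves the room perpendicularly, runs straight for length $1$, turns through a right angle, and runs straight for length at least $1$. By inserting zigzags, give the arc $v_iv_j$ with $j<i$ the length
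\[
M_i=100^iM,
\]
where $M\ge10$ is a sufficiently large constant.

Thicken the arcs into disjoint corridors of width $\omega\le1/100$, so thin that the distance through each corridor is within $1$ of the length of its arc. A corridor meets a room in a segment of length $\omega$, its \emph{door}. The resulting environment $P$ has nineteen obstacles.

Every edge at $v_i$ has length at least $M_i$. Consequently:
\begin{quote}
$(**)$ Any path in the graph between adjacent vertices, other than their edge, is longer than that edge by at least $1000$.
\end{quote}

\begin{lemma}\label{lem:upper}
The environment $P$ has a leapfrog decomposition, and two pursuers win in $\lambda P$ in $O(\lambda^2)$ rounds.
\end{lemma}

\begin{proof}
For $1\le i\le11$, let $Q_i$ consist of the rooms $v_0,\dots,v_i$ and the corridors between them. Then $Q_1$ is simply connected. The set $Q_{i+1}\setminus Q_i$ is one room with some of its corridors, and it closes off at least one new obstacle. So (L1), (L3) and (L4) hold.

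To define $\pi_i$, send the new room to the center $o_0$ of the room $v_0$. On a new corridor, use coordinates $(s,r)$ near its door in $Q_i$, where $s\ge0$ is the depth and $|r|\le\omega/2$. For $s\le\omega/2$, send $(s,r)$ to the point of the door whose coordinate is the median of $r$, $s-\omega/2$ and $\omega/2-s$. This map is $1$-Lipschitz, and it sends the cross section $s=\omega/2$ to the midpoint of the door.

Send a point at distance $t$ beyond that cross section, measured in the corridor, to the point at distance $t$ along a fixed shortest path in $Q_i$ from the midpoint to $o_0$, stopping at $o_0$. Since $\diam(Q_i)<50M_i=M_{i+1}/2$, the far door is sent to $o_0$. The pieces agree where they meet, and none increases the length of a path. This proves (L2).

For the time bound we run the leapfrog strategy of \cite{ames}. We use the theorem of Beveridge and Cai \cite[Theorem 1.1]{bc} that lion's strategy captures in at most $\diam(X)^2$ turns in a compact CAT(0) space $X$, such as a simple polygon. Put $\sigma_{11}=\mathrm{id}$ and $\sigma_i=\pi_i\circ\sigma_{i+1}$.

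One pursuer catches $\sigma_1(e)$ in $O(\lambda^2)$ rounds and follows it from then on. Suppose that a pursuer follows $\sigma_i(e)$. If a move of $\sigma_{i+1}(e)$ meets $Q_i$, he catches $\sigma_{i+1}(e)$ by the Guarding Lemma of \cite{ames}. Otherwise $\sigma_{i+1}(e)$ stays in the closure of $Q_{i+1}\setminus Q_i$, a simple polygon, where the other pursuer catches it in $O(\lambda^2)$ rounds. After ten such stages the evader is caught.
\end{proof}

\subsection{The evader's strategy}

\begin{proof}[Proof of Theorem \ref{thm:time}]
Only the lower bound remains. We play in $P$ with step length $\tau=1/\lambda\le1/100$, and we record positions when it is the evader's turn.

Given a \emph{target} $y$, the \emph{lag} of a pursuer $p$ is $d(p,y)-d(e,y)$. While the evader takes full steps along a shortest path to $y$, lags do not decrease. A pursuer with positive lag has not captured him.

The \emph{corners} of a corridor are the reflex vertices at its first and last right-angle turns. The corridor is thin, so a shortest path through such a turn passes through the corner, provided that it starts and ends at least $0.4$ away from it.

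The evader starts at the center of a room at distance more than $100$ from both pursuers. He alternates among three activities.

\medskip\noindent\emph{Waiting.}
This begins with the evader within $\tau$ of the center $o$ of a room. It continues as long as some pursuer is farther than $2$ from $o$. During this time the room contains at most one pursuer $p$. The evader steps by $\tau u$, where $u$ is a unit vector with $u\cdot(e-o)\le0$, chosen perpendicular to $e-p$ if $p$ exists. His new distance from $p$ exceeds $\tau$.

After $s$ such steps, $|e-o|^2\le(s+1)\tau^2$. So during his first $\lfloor\lambda^2/100\rfloor-1$ moves of the game, a waiting evader stays within $1/10$ of $o$. In particular, he is safe from pursuers outside the room.

\medskip\noindent\emph{Leaving.}
Suppose that both pursuers are now within $2$ of $o$. One of them, $q$, was farther than $2$ on the previous turn, so he is in a corridor of this room. Let $p$ be the other. If $p$ is also in a corridor, the evader chooses a corridor containing neither pursuer. If $p$ is in the room, then at least two of the five outward normals of the room make an angle of at most $72^\circ$ with $e-p$. The evader chooses one whose corridor does not contain $q$. In both cases his target is the far corner $y$ of the chosen corridor.

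We claim that both lags are positive. By $(**)$, the shortest paths from all three players to $y$ use the chosen corridor. A pursuer in another corridor must first cross the room from door to door, a distance of at least $2\sin36^\circ-\omega>1.16$. The evader is within $1.11$ of every point of the chosen door, so such a pursuer has positive lag.

Suppose that $p$ is in the room, and let $y_0$ be the near corner of the chosen corridor. For $z$ in the room,
\[
d(z,y)=\min_{z'\text{ in the door}}\bigl(|z-z'|+|z'-y_0|\bigr)+d(y_0,y),
\]
which is a convex function of $z$. Its gradient at $e$ is $-u$, where $u$ is the direction in which the evader sets out. Since $|e-o|\le1/10$, this direction is within $7^\circ$ of the chosen normal. Therefore
\[
d(p,y)\ge d(e,y)+u\cdot(e-p)>d(e,y).
\]

\medskip\noindent\emph{Running.}
Whenever the far corner $y$ of a corridor becomes the target, the following will hold: both lags are positive, both pursuers are within $30$ of the center of the room being left, and neither is in that corridor. We have just checked this after a wait. The evader runs until the first turn at which $d(e,y)\le1/2$. This takes him a distance of at most $M_i+10$, where $M_i$ is the length of the corridor's arc.

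Since the lags are positive, no pursuer has come within $0.4$ of $y$, so none has passed the turn at $y$. By $(**)$, none has had time to come within $100$ of $y$ by way of other corridors. So each pursuer either is farther than $100$ from $y$, or is in the corridor on the evader's side of $y$. There are two cases.

Suppose that both pursuers are within $20$ of $y$. The evader chooses any other corridor of the room ahead and makes its far corner the target. The shortest paths from all three players to the new target pass through $y$, so the lags are unchanged. The conditions for running hold again.

Otherwise, the evader makes the center $o'$ of the room ahead his target. Note that $d(y,o')<2.1$. A pursuer within $20$ of $y$ keeps his positive lag, since his shortest path to $o'$ passes through $y$. A pursuer farther than $20$ from $y$ has lag greater than $15$. The evader takes full steps until he is within $\tau$ of $o'$. At that point some pursuer is farther than $15$ from $o'$, and a new wait begins.

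\medskip
Each of the evader's first $\lfloor\lambda^2/100\rfloor-1$ moves is therefore safe from the pursuers' reply. He survives $\lfloor\lambda^2/100\rfloor$ rounds.
\end{proof}

\section{Conclusion}\label{sec:conc}

The sweeping theorem of \cite{ames} cannot be extended from two segments to three, and in leapfrog environments the capture time for two pursuers can be quadratic in the diameter.

Our three-sweepable environment uses two freedoms in the definition. The sweep line rotates, so that it can advance through one hall while nearly standing still in the other. The obstacles also have long zigzag boundaries. We do not know whether two pursuers always win when the three-segment sweep is by parallel lines, or when the obstacles are convex.

Theorem \ref{thm:time} concerns growth in the diameter for a fixed shape. It remains to determine how the optimal capture time in leapfrog environments depends on the number of obstacles. In particular, can the evader force a quadratic delay at each of many stages, so that capture takes $\Omega(h\cdot\diam(P)^2)$ rounds?

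\begin{thebibliography}{99}

\bibitem{ahrw} M. Abrahamsen, J. Holm, E. Rotenberg and C. Wulff-Nilsen, Best laid plans of lions and men, arXiv:1703.03687.

\bibitem{af} M. Aigner and M. Fromme, A game of cops and robbers, \emph{Discrete Appl. Math.} 8 (1984).

\bibitem{ames} B. Ames, A. Beveridge, R. Carlson, C. Djang, V. Isler, S. Ragain and M. Savage, A leapfrog strategy for pursuit-evasion in a polygonal environment, \emph{Internat. J. Comput. Geom. Appl.} 25 (2015); arXiv:1401.2960.

\bibitem{bi} A. Berarducci and B. Intrigila, On the cop number of a graph, \emph{Adv. in Appl. Math.} 14 (1993).

\bibitem{bc} A. Beveridge and Y. Cai, Two-dimensional pursuit-evasion in a compact domain with piecewise analytic boundary, arXiv:1505.00297.

\bibitem{bkis} D. Bhadauria, K. Klein, V. Isler and S. Suri, Capturing an evader in polygonal environments with obstacles: the full visibility case, \emph{Int. J. Robotics Research} 31 (2012).

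\bibitem{bvk} P. Bose and M. van Kreveld, Generalizing monotonicity: on recognizing special classes of polygons and polyhedra, \emph{Internat. J. Comput. Geom. Appl.} 15 (2005).

\bibitem{fpp} H. de Fraysseix, J. Pach and R. Pollack, How to draw a planar graph on a grid, \emph{Combinatorica} 10 (1990).

\bibitem{hs} J. Hershberger and J. Snoeyink, Computing minimum length paths of a given homotopy class, \emph{Comput. Geom.} 4 (1994).

\bibitem{ikk} V. Isler, S. Kannan and S. Khanna, Randomized pursuit-evasion in a polygonal environment, \emph{IEEE Trans. Robotics} 21 (2005).

\bibitem{littlewood} J. E. Littlewood, \emph{Littlewood's Miscellany} (B. Bollob\'as, ed.), Cambridge University Press, 1986.

\end{thebibliography}

\end{document}
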